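# Johnson-Lindenstrauss Embeddings of Entire Data Sets in Input-Sparsity Time for Fixed Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

A Johnson-Lindenstrauss embedding maps $p$ points of $\mathbb R^N$ to dimension $O(\epsilon^{-2}\log p)$ and changes their distances by a factor of at most $1\pm\epsilon$. Bamberger and Krahmer accelerated such embeddings by transforming all points together. We ask whether a whole data set can be embedded as fast as it can be read, even if it is sparse. For fixed $\epsilon$ and fixed failure probability the answer is yes, up to the cost of writing the output. Arbitrary real points with $Z$ non-zero entries in total can be embedded in optimal dimension, preserving all pairwise distances, in expected time $O(Z+p\log p)$. For general $\epsilon$ this bound grows by a factor $\epsilon^{-2}$. There is no restriction on $p$ or on the ratio of the largest to the smallest distance. The algorithm needs all points in advance and is not a linear map. It runs on a real RAM with the usual operations on words of logarithmic length.

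## 1 Introduction – Embedding an Entire Data Set

Dimension reduction is meant to make later computations cheaper, so it should itself cost as little as possible. It is usually carried out with random matrices of the following kind.

**Definition (JLE).** A random $m\times N$ matrix $A$ is a $(p,\epsilon,\eta)$-JLE if, for every set of at most $p$ vectors, with probability at least $1-\eta$ each vector $z$ of the set satisfies $(1-\epsilon)\|z\|_2^2\le\|Az\|_2^2\le(1+\epsilon)\|z\|_2^2$.

Bamberger and Krahmer [4] separate the task of transforming one point from that of transforming all points together. For the second task they regard the data as one wide matrix and use fast matrix multiplication. An algorithm that sees all points can do more than that. It can use their relative positions to decide which digits of the input matter. We therefore specify only the output.

**Definition (Embedding of a Data Set).** Points $y_1,\dots,y_p\in\mathbb R^m$ are an $\epsilon$-embedding of $x_1,\dots,x_p\in\mathbb R^N$ if

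$$(1-\epsilon)\|x_a-x_{a'}\|_2^2\le\|y_a-y_{a'}\|_2^2\le(1+\epsilon)\|x_a-x_{a'}\|_2^2\quad\text{for all }a,a'. \tag{1}$$

To preserve norms as well, add the origin to the data and translate the output.

## 2 Goals and Model of Computation

Let $x_i$ have $k_i$ non-zero entries, given as a list sorted by coordinate. Put $Z=\sum_i k_i$ and $n=p+Z$, where $p\ge2$. For fixed $\epsilon$ and $\eta$ we have three goals.

1. **Optimal dimension:** $m=O(\log p)$, which cannot be improved in general [13].
2. **Arbitrary data:** the bound (1) for all pairs of real input points, however close together they are.
3. **Optimal time:** $O(Z+pm)$, the size of the input plus the size of the output.

Theorem 2 achieves all three, with the time bound holding in expectation.

We work on a real RAM. A *word* is an integer of $O(\log n)$ bits. The following operations take unit time:

- arithmetic and comparisons on reals;
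- rounding down a real, provided that the result fits in a word;
- arithmetic, Boolean operations, shifts, bit length and addressing with words, and drawing a random word.

Normalizing factors such as $m^{-1/2}$ are treated as given constants. We use the standard fact that hashing groups equal strings of words, or builds their trie, in expected linear time.

We assume $N\le n$, since coordinates that vanish in all points can be deleted. We also assume $m<N$, since otherwise the identity will do. The points are numbered so that $k_1\le\dots\le k_p$. Logarithms are binary. Let $L$ be the least power of two with $L\ge256\log n$, and put

$$K_i=k_i+L,\qquad \delta=(10\log n)^{-2}.$$

Since $p\log n\le p\log p+2Z$, we have $\sum_iK_i=O(Z+p\log p)$.

## 3 Existing Constructions

The table lists the leading term of the time for all $p$ points, for fixed $\epsilon,\eta$ and $m=\Theta(\log p)$. Here $\gamma>0$ is fixed and $\omega$ is the exponent of matrix multiplication.

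| Construction | Time | Restriction |
|---|---|---|
| Bernoulli $\pm1$ [1], sparse matrices [11, 7] | $Z\log p$ | none |
| Mailman algorithm [14] | $pN(1+\log p/\log N)$ | none |
| Ailon, Liberty [2] | $pN\log m$ | $\log p\le N^{1/2-\gamma}$ |
| Bamberger, Krahmer [4] | $pN\log m$ | $\log p\le N^{1-\gamma}$ |
| Bernoulli $\pm1$ with Alman, Yu [3, Lemma 2] | $Z(\log n)^{2\omega/3-1+o(1)}$ | entries are words |
| **Theorem 2** | $Z+p\log p$ (expected) | none |

The Kac walk [10] also needs order $N\log N$ steps per point. Alman and Yu work in the streaming setting and, as we do, exploit operations on whole words. Their exponent is at least $1/3$ whatever the value of $\omega$.

Two lower bounds apply to linear maps. In optimal dimension, a matrix that embeds the standard basis of $\mathbb R^p$ needs columns with $\Omega(\log p)$ non-zeros [15]; see [7] for smaller $N$. Linear circuits with bounded coefficients and the customary output scaling need $\Omega(m\log m)$ operations [5]. Our algorithm lies outside both classes.

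Its geometric part builds on metric compression. Indyk and Wagner [9] round displacement vectors along a hierarchical clustering. Indyk, Razenshteyn and Wagner [8] use a randomly shifted quadtree and take time $\tilde O(pN\log\Phi)$, where $\Phi$ is the ratio of the largest to the smallest distance. Their rounded points preserve the distances from any one point with good probability, and their version for all pairs returns a distance oracle. We need a rounded point set that is accurate for all pairs, computed in constant time per non-zero and independently of $\Phi$.

Shifted grids and the reduction to bounded ranges of scales are standard tools [6]. Lemma 5 adapts the range reduction of Kirkpatrick and Reisch [12]. Lemma 2 combines carry-save addition with the grouping of equal digits, in the spirit of [14].

## 4 A New Construction I – Rounding Along a Tree

A sign matrix can be applied very quickly to a vector whose entries have few bits. Rounding each point separately is of no use, because it destroys the differences between nearby points. We round differences along a spanning tree instead.

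**Lemma 1 (Rounding Along a Tree).** *In expected time $O(Z+p\log p)$ one can compute, for each $i\ge2$, a parent $\pi(i)<i$ and a vector $\tilde d_i$ with at most $2k_i$ non-zeros, with the following properties.*

*(a) The points $\tilde x_1=0$ and $\tilde x_i=\tilde x_{\pi(i)}+\tilde d_i$ always satisfy*

$$\|(\tilde x_a-\tilde x_{a'})-(x_a-x_{a'})\|_1\le\delta\,\|x_a-x_{a'}\|_\infty\quad\text{for all }a,a'. \tag{2}$$

*(b) Each $i\ge2$ is labelled ordinary or exceptional. For ordinary $i$, the vector is given as $\tilde d_i=\mu_iq_i$ with $\mu_i\in\mathbb R$, $q_i\in\mathbb Z^N$ and $\|q_i\|_\infty\le2^{B_i}$, where $\log K_i\le B_i\le L$. Moreover,*

$$\mathbb E\Big[\sum_{i\text{ ordinary}}\frac{K_iB_i}{\log K_i}+\sum_{i\text{ exceptional}}K_iL\Big]=O(Z+p\log p). \tag{3}$$

Thus a typical entry is described by $O(\log K_i)$ bits. By (2), the perturbation is small relative to every distance, in every $\ell_q$-norm at once. The lemma is proved in Sections 6 and 7.

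## 5 A New Construction II – Speeding Up the Bernoulli Matrix

We store a matrix $A\in\{\pm1\}^{m\times N}$ by columns, each column occupying $\lceil m/L\rceil$ words of $L$ bits.

**Lemma 2 (Short Integers).** *Let $L\le K\le n+L$ and $\log K\le B\le L$. If $q\in\mathbb Z^N$ has at most $2K$ non-zeros and $\|q\|_\infty\le2^B$, then $Aq$ can be computed in time $O(\lceil m/L\rceil KB/\log K)$.*

*Proof.* Write $A=2A'-J$, where $J$ is the all-ones matrix and $A'$ has entries $0,1$. The product $Jq$ is trivial. Split $A'$ into strips of $L$ rows. Split $q$ into its positive and negative parts, and these into $O(B/\log K)$ digits of $h=\lfloor\frac12\log K\rfloor$ bits. It then suffices to compute in time $O(K)$ a sum $\sum_tc_t\alpha_t\in\mathbb Z^L$ of at most $2K$ words $\alpha_t\in\{0,1\}^L$ with integer coefficients $0<c_t<2^h\le\sqrt K$. The entries of this sum are less than $2^w$, where $w=\lceil2\log K\rceil\le L$.

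Consider $R$ words carrying weights that are powers of two, whose weighted sum has entries less than $2^w$. The entrywise identities

$$\alpha+\alpha'+\alpha''=(\alpha\oplus\alpha'\oplus\alpha'')+2\,\mathrm{maj}(\alpha,\alpha',\alpha''),\qquad \alpha+\alpha'=(\alpha\oplus\alpha')+2(\alpha\wedge\alpha')$$

reduce them to one word for each weight $2^0,\dots,2^{w-1}$ in time $O(R+w)$. Indeed, work upwards from the lowest weight. The first identity lowers the number of words, and the second is needed at most once per weight. Words of weight at least $2^w$ are zero and can be dropped.

For each value $c$, reduce the words with $c_t=c$ in this way. This takes $O(K+w\sqrt K)=O(K)$ time in total. Multiply each result by its $c$, replacing every word by at most $h$ copies with shifted weights. There are now at most $wh\sqrt K=O(K)$ words. Reduce them to words $Y_0,\dots,Y_{w-1}$, where $Y_u$ has weight $2^u$.

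Let $F$ have ones exactly at the bit positions below $L$ that are divisible by $w$. For $0\le r<w$, the consecutive $w$-bit fields of

$$\sum_{u<w}2^u\big(\lfloor Y_u/2^r\rfloor\wedge F\big)$$

are the entries number $r,r+w,r+2w,\dots$ of the required sum. Reading off all entries takes time $O(w^2+L)=O(K)$. ∎

**Theorem 1 (Arbitrary Sign Matrices).** *Given real points $x_1,\dots,x_p$ and a matrix $A\in\{\pm1\}^{m\times N}$ stored as above, one can compute $A\tilde x_1,\dots,A\tilde x_p$ in expected time*

$$O\big(Z(1+m/\log n)+p(m+\log p)\big),$$

*where the points $\tilde x_i$ satisfy (2) and are chosen without looking at $A$.*

*Proof.* Apply Lemma 1 and use $A\tilde x_i=A\tilde x_{\pi(i)}+A\tilde d_i$. For ordinary $i$, compute $Aq_i$ by Lemma 2 and multiply by $\mu_i$. For exceptional $i$, compute $A\tilde d_i$ directly in time $O(mK_i)=O(\lceil m/L\rceil K_iL)$. The additions cost $O(pm)$. By (3), the expected total is $O(\lceil m/L\rceil(Z+p\log p)+pm)$, which is within the stated bound. ∎

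**Theorem 2 (Embedding in Input-Sparsity Time).** *Let $\epsilon\in(0,1)$ and $\eta\in(0,\frac12)$. In the model of Section 2, there is an algorithm that outputs, with probability at least $1-\eta$, an $\epsilon$-embedding of any given real points $x_1,\dots,x_p$ in dimension $m=\Theta(\epsilon^{-2}\log(p/\eta))$. Its expected time is*

$$O\big(m\,(p+Z/\log p)\big).$$

*For fixed $\eta$ this is $O(\epsilon^{-2}(Z+p\log p))$.*

*Proof.* Suppose first that $\epsilon\ge1/\log p$. Draw $A$ with independent uniform signs, which takes $N\lceil m/L\rceil$ random words. Output $y_i=m^{-1/2}A\tilde x_i$ as computed by Theorem 1. Since $m\ge\log p$ and $N\le p+Z$, the time is as claimed.

By Achlioptas [1], $m^{-1/2}A$ is a $(p^2,\epsilon/3,\eta)$-JLE once $m\ge C\epsilon^{-2}\log(p/\eta)$ for an absolute constant $C$. The differences $\tilde x_a-\tilde x_{a'}$ are independent of $A$, so with probability at least $1-\eta$ their squared norms are preserved up to $1\pm\epsilon/3$. By (2) and $\delta\le\epsilon/100$, these squared norms agree with those of $x_a-x_{a'}$ up to $1\pm\epsilon/3$. Multiplying the two bounds gives (1).

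If $\epsilon<1/\log p$, no new idea is needed. Kane and Nelson [11] give a $(p^2,\epsilon,\eta)$-JLE with $m=\Theta(\epsilon^{-2}\log(p/\eta))$ rows and $O(\epsilon m)=O(m/\log p)$ non-zeros per column. Sampling it and applying it directly meets the time bound. ∎

For dense data and fixed $\epsilon,\eta$, the time is $O(pN)$ throughout the range $p\le\exp(O(N))$. In [4, Section 5], fast matrix multiplication was found insufficient for applying a full Bernoulli matrix without a preceding Hadamard transform. After rounding, the Bernoulli matrix alone suffices.

## 6 Construction of the Tree – Proof of Lemma 1(a)

Put $\Lambda=2^L$, so that $\sqrt\Lambda\ge4n^4$. We first cluster the points at scales that are a factor $\Lambda$ apart, and then fill in the intermediate scales with shifted grids.

### 6.1 Clusters

Let $\Gamma$ be the power of two in $[p^2,2p^2)$. Draw $g$ uniformly from $\{1,\dots,\Gamma\}^N$ and put $f(x)=\langle g,x\rangle/(\Gamma N)$. Then $|f(x)-f(y)|\le\|x-y\|_\infty$. Sort the points by $f$ and test whether all neighbours $x,y$ in this order satisfy

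$$\|x-y\|_\infty\le2\Gamma N\,|f(x)-f(y)|.$$

If not, draw a new $g$. For $z\ne0$, fix all entries of $g$ except one at which $|z_t|$ is maximal. At most one value of that entry gives $|\langle g,z\rangle|<\|z\|_\infty/2$. By a union bound over the pairs, each attempt succeeds with probability at least $1/2$.

After a success, points with equal $f$-values coincide. Keep the copy with the least index, and attach every other copy to it as an ordinary index with $q_i=0$ and $B_i=\lceil\log K_i\rceil$. From now on the points are distinct. The differences between neighbouring $f$-values are called *gaps*.

We choose scales $r_j>0$, $j\in\mathbb Z$, and call $j$ *occupied* if a gap lies in $[r_j,r_{j+1})$. We require

$$r_{j+1}\ge\Lambda r_j,\quad\text{with equality if $j-1$, $j$ or $j+1$ is occupied.} \tag{4}$$

To obtain such scales, sort the gaps and cut this list wherever the ratio of consecutive gaps exceeds $\Lambda^4$. For a piece running from $\gamma$ to $\gamma'$, list the numbers $\gamma/\Lambda,\gamma,\gamma\Lambda,\dots$ that are at most $\gamma'\Lambda^2$. This gives $O(p)$ scales in all. Continue the sequence with ratio $\Lambda$ at both ends.

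Cutting the sorted points at all gaps of size at least $r_j$ divides them into *$j$-clusters*. These partitions become coarser as $j$ grows. Let $c_j(i)$ be the least index in the $j$-cluster of $i$. Since $2\Gamma Np\le4n^4\le\sqrt\Lambda$, we have

$$\|x_i-x_{c_j(i)}\|_\infty\le\sqrt\Lambda\,r_j,\qquad \|x_i-x_{i'}\|_\infty\ge r_j\ \text{ if }c_j(i)\ne c_j(i'). \tag{5}$$

For $i\ge2$ put $j(i)=\max\{j:c_j(i)=i\}$. This index is occupied.

### 6.2 Cells

Draw one integer $\sigma$ uniformly from $[\Lambda^3,\Lambda^3+\Lambda^2)$, independently of $g$. Define local coordinates, entrywise, by

$$v_j(i)=\Big\lfloor\frac{\Lambda}{r_j}\big(x_{c_{j-1}(i)}-x_{c_{j+1}(i)}\big)\Big\rfloor+\sigma .$$

At most $2k_i$ entries differ from $\sigma$. If $c_{j-1}(i)\ne c_{j+1}(i)$, then $j-1$ or $j$ is occupied, and (4) and (5) bound the first term by $\Lambda^{5/2}$ in absolute value. Hence all entries lie in $[0,\Lambda^4)$, and each is uniformly distributed modulo $\Lambda^2$. If $i,i'$ lie in the same $(j+1)$-cluster, (5) gives

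$$\Big\|v_j(i)-v_j(i')-\frac{\Lambda}{r_j}(x_i-x_{i'})\Big\|_\infty\le1+2\sqrt\Lambda\le3\sqrt\Lambda. \tag{6}$$

Write a *level* $\ell\in\mathbb Z$ as $\ell=jL+s$ with $0\le s<L$, and put $t_\ell=2^sr_j$. Then $t_{\ell+1}\ge2t_\ell$. Two indices belong to the same *$\ell$-cell* if they agree in all three of

$$c_{j+1}(\cdot),\qquad\lfloor v_{j+1}(\cdot)/\Lambda\rfloor,\qquad\lfloor v_j(\cdot)/(2^s\Lambda)\rfloor .$$

An $\ell$-cell is a union of $(j-1)$-clusters and lies inside one $(j+1)$-cluster. It also lies inside one $(\ell+1)$-cell. This is clear for $s<L-1$. For $s=L-1$ it holds because $c_{j+1}(i)$ determines $c_{j+2}(i)$ and $v_{j+2}(i)$. By (6), an $\ell$-cell has $\ell_\infty$-diameter at most $2t_\ell$.

Divide the lowest $b\lfloor2L/b\rfloor$ bits of an integer into consecutive blocks of length $b$. Call the integer *$b$-regular* if every block contains both a zero and a one.

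**Lemma 3 (Padding).** *Let $\ell=jL+s$ and $2b+3\le L/2$. Suppose that all entries of $v_j(a)$ and $v_{j+1}(a)$ are $b$-regular. If $\|x_a-x_{a'}\|_\infty\le2^{-2b-1}t_\ell$, then $a$ and $a'$ lie in the same $\ell$-cell.*

*Proof.* Let $v$ be $b$-regular and $2b\le u\le2L$. The bit positions $u-2b,\dots,u-1$ contain a whole block, so

$$2^{u-2b}\le v\bmod2^u\le2^u-1-2^{u-2b}.$$

Therefore $|v-v'|\le2^{u-2b}$ implies $\lfloor v/2^u\rfloor=\lfloor v'/2^u\rfloor$.

Since $t_\ell<r_{j+1}$, (5) puts $a$ and $a'$ in the same $(j+1)$-cluster, and hence in the same $(j+2)$-cluster. As $3\sqrt\Lambda\le2^{L-2b-1}$, (6) gives

$$\|v_j(a)-v_j(a')\|_\infty\le2^{L+s-2b},\qquad\|v_{j+1}(a)-v_{j+1}(a')\|_\infty\le2^{L-2b}.$$

Apply the first observation with $u=L+s$ and $u=L$. ∎

### 6.3 The Tree and Its Precisions

Let $\rho_\ell(i)$ be the least index in the $\ell$-cell of $i$. For $i\ge2$ define

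$$\ell(i)=\max\{\ell:\rho_\ell(i)=i\},\qquad\pi(i)=\rho_{\ell(i)+1}(i),\qquad d_i=x_i-x_{\pi(i)}.$$

Comparing cells with clusters shows that

$$j(i)L-1\le\ell(i)<(j(i)+2)L. \tag{7}$$

In particular $t_{\ell(i)+1}=2t_{\ell(i)}$ by (4), so $\|d_i\|_\infty\le4t_{\ell(i)}$. Since $\pi(i)<i$, the vector $d_i$ has at most $2k_i$ non-zeros.

Let $S_i$ be the $\ell(i)$-cell of $i$. As $\ell$ grows, $\rho_\ell(a)$ runs through the path from $a$ to the root $1$. Hence $S_i$ is the subtree rooted at $i$, and the levels $\ell(i)$ increase strictly along every path towards the root.

Put $b_a=\lceil4\log K_a\rceil$. From $K_a\le nL$ and $L\ge256\log n$ we get $2b_a+3\le L/2$. Call $a\ge2$ *bad* if, for some $j$ with $j(a)-1\le j\le j(a)+2$, an entry of $v_j(a)$ is not $b_a$-regular. Besides $\sigma$ itself there are at most $8k_a$ entries to consider, so

$$\mathbb P(a\text{ is bad})\le(8k_a+1)\cdot2L\cdot2^{1-b_a}\le32L/K_a^3\le32/L^2. \tag{8}$$

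The precision of the edge from $i$ to $\pi(i)$ is determined by the set

$$M_i=\{a\in S_i:\ \ell(i)<(j(a)+2)L\},$$

which contains $i$ by (7). If $a\in M_i$, then $j(a)L-1\le\ell(a)\le\ell(i)$. The ancestors of $a$ have distinct levels, so

$$\text{each $a$ belongs to at most $2L+1\le3L$ of the sets $M_i$.} \tag{9}$$

Call $i$ *exceptional* if $M_i$ contains a bad index, and put $\tilde d_i=d_i$ in that case. Otherwise $i$ is *ordinary*, and we put

$$\beta_i=\max_{a\in M_i}b_a,\qquad\mu_i=2^{-3\beta_i}t_{\ell(i)},\qquad q_i=\lfloor d_i/\mu_i\rfloor,\qquad B_i=3\beta_i+2 .$$

Then $\|q_i\|_\infty\le2^{B_i}$ and $\log K_i\le B_i\le L$, and rounding creates no new non-zeros.

**Lemma 4 (Separation).** *If $i$ is ordinary, $a\in S_i$ and $a'\notin S_i$, then $\|x_a-x_{a'}\|_\infty>2^{-2\beta_i-1}t_{\ell(i)}$.*

*Proof.* Write $\ell(i)=jL+s$ and put $\hat a=c_{j-1}(a)$. Then $\hat a\in S_i$ and $j(\hat a)\ge j-1$, so $\hat a\in M_i$. Also $\ell(i)\ge\ell(\hat a)\ge j(\hat a)L-1$, so $j\ge j(\hat a)-1$. Thus both $j$ and $j+1$ lie in the range tested for $\hat a$. Since $\hat a$ is not bad, all entries of $v_j(a)=v_j(\hat a)$ and $v_{j+1}(a)=v_{j+1}(\hat a)$ are $b_{\hat a}$-regular. The claim follows from Lemma 3 and $b_{\hat a}\le\beta_i$. ∎

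### 6.4 The Rounding Error

Let $e_i=\tilde d_i-d_i$, which vanishes for exceptional $i$. For ordinary $i$ we have $2^{\beta_i}\ge K_i^4$, and therefore

$$\|e_i\|_1\le2k_i\mu_i\le4L^{-3}\cdot2^{-2\beta_i-1}t_{\ell(i)}. \tag{10}$$

Fix $a\ne a'$ and put $\Delta=\|x_a-x_{a'}\|_\infty$. The vector on the left of (2) is a signed sum of the $e_i$ over those $i$ for which $S_i$ contains exactly one of $a,a'$. There are at most two such $i$ on each level. For the ordinary ones, Lemma 4 and (10) give

$$\|e_i\|_1\le4L^{-3}\min\{\Delta,t_{\ell(i)}\},\qquad t_{\ell(i)}\le2^{L/2}\Delta .$$

At most $L/2$ levels satisfy $\Delta<t_\ell\le2^{L/2}\Delta$, and the $t_\ell$ that are at most $\Delta$ sum to at most $2\Delta$. The total error is therefore at most

$$2\cdot4L^{-3}(L/2+2)\Delta\le8\Delta/L^2\le\delta\Delta .$$

This proves part (a) for every outcome of the random choices.

## 7 Complexity Analysis – Completing the Proof of Lemma 1

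### 7.1 The Number of Bits

If $a\in M_i$, then $i\le a$ and so $K_i\le K_a$. Charge every exceptional $i$ to a bad index in $M_i$. By (8) and (9),

$$\mathbb E\sum_{i\text{ exceptional}}K_iL\le\sum_a\frac{32}{L^2}\cdot3L\cdot K_aL=96\sum_aK_a .$$

For ordinary $i$, choose $a\in M_i$ with $b_a=\beta_i$, so that $B_i\le20\log K_a$. If $K_a\le K_i^3$, the term of $i$ in (3) is at most $60K_i$. Otherwise $L\le K_i<K_a^{1/3}$, and we charge the term to $a$. By (9), the total charged to $a$ is at most

$$3L\cdot K_a^{1/3}\cdot20\log K_a\le60K_a^{2/3}\log K_a=O(K_a).$$

Each duplicate point contributes $O(K_i)$. This proves (3).

### 7.2 Finding the Cells

Computing the cells level by level would cost $L$ operations per non-zero. The following lemma treats all levels at once.

**Lemma 5 (Common Prefixes).** *Let $W=4L$. Let $u_1,\dots,u_h\in\{0,\dots,2^W-1\}^N$ be given by sorted lists of non-zeros, where $u_a$ has at most $\kappa_a$ non-zeros and $\kappa_1\le\dots\le\kappa_h$. Write $a\equiv_sa'$ if $\lfloor u_a/2^s\rfloor=\lfloor u_{a'}/2^s\rfloor$, and let $\varphi_s(a)$ be the least $a'$ with $a'\equiv_s a$. Then all values $\varphi_s(a)$, $0\le s\le W$, can be computed in expected time $O(\sum_a(\kappa_a+W))$.*

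*Proof.* **Removing the coordinates.** Bucket sort the non-zeros of $u_a$ by decreasing bit length, breaking ties by coordinate. Let $z_a$ be the resulting sequence of values, continued by zeros. Insert the corresponding sequence of pairs (coordinate, bit length) into a trie shared by all $a$. The pairs of bit length greater than $s$ form a prefix of this sequence. Let $P_s(a)$ be the trie node of that prefix. The vector $\lfloor u_a/2^s\rfloor$ determines this prefix, so

$$a\equiv_sa'\iff P_s(a)=P_s(a')\ \text{ and }\ \lfloor z_a/2^s\rfloor=\lfloor z_{a'}/2^s\rfloor .$$

This step takes expected time $O(\kappa_a+W)$ for each $a$.

**Halving the range.** A *task* $(G,s,D)$ has $D=W/2^\nu$, where $\nu$ is its depth. The set $G$ consists of all $a$ in one $\equiv_{s+D}$-class that satisfy $\varphi_s(a)=a$. Each $a\in G$ carries the bits $s,\dots,s+D-1$ of the entries of $z_a$, packed as $D$-bit fields into $\lceil\kappa_a/2^\nu\rceil$ words of $W$ bits. The layout depends only on $\nu$, and trailing zero words are ignored in comparisons. We find $\varphi_0$ by grouping equal vectors, and start with the task $(\{a:\varphi_0(a)=a\},0,W)$. Tasks with $|G|=1$ are discarded.

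If $D=1$, record for each $a\in G\setminus\{\min G\}$ that $\varphi_s(a)=a$ and $\varphi_{s+1}(a)=\min G$.

If $D>1$, put $s'=s+D/2$. Let $H$ be the mask that selects the upper half of every field, and $\bar H$ its complement. Two consecutive words $Y,Y'$ give one word of upper halves and one word of lower halves:

$$(Y\wedge H)\vee2^{-D/2}(Y'\wedge H),\qquad2^{D/2}(Y\wedge\bar H)\vee(Y'\wedge\bar H).$$

Grouping by $P_{s'}$ and the packed upper halves splits $G$ into its $\equiv_{s'}$-classes. Each class $G'$ becomes a task $(G',s,D/2)$, carrying the lower halves. The minima of these classes form a task with parameters $s'$ and $D/2$, carrying the upper halves.

**Cost.** A task takes expected time $O(\sum_{a\in G}(1+\kappa_a/2^\nu))$. The term of $\min G$ is no larger than any other term, so it suffices to count non-minimal members. A non-minimal member of a task is non-minimal in exactly one of its subtasks, and $\min G$ is non-minimal in none. Hence every $a$ is non-minimal in at most one task of each depth. Summing over $\nu\le\log W$ gives $O(\sum_a(\kappa_a+\log W))$.

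The same observation shows that every $a>1$ with $\varphi_0(a)=a$ receives a record. Now fill in the table in order of increasing $a$. Up to the recorded level, $\varphi_s(a)=a$. Above it, copy the entries of the recorded smaller index. If $\varphi_0(a)<a$, copy all entries of $\varphi_0(a)$. This takes time $O(hW)$. ∎

### 7.3 Total Time

The projection, the tests and the scales of Section 6.1 take expected time $O(Z+p\log p)$. Merging clusters in order of increasing gaps, with a union-find structure, gives every $j(i)$ and a pointer from $i$ to $c_{j(i)+1}(i)$ in time $O(p\log p)$. The value $j(\cdot)$ increases strictly along these pointers, with $j(1)=\infty$. Thus, for $j\le j(i)+O(1)$, we can compute $c_j(i)$ in constant time and $v_j(i)$ in time $O(k_i+1)$. Only entries different from $\sigma$ are stored.

For each $j$ and each $(j+1)$-cluster that contains at least two $(j-1)$-clusters, let $R$ be the set of least indices of these $(j-1)$-clusters. An index $a$ is a non-minimal member of such a set exactly when $j\in\{j(a),j(a)+1\}$. So all these sets are found by grouping at most $2p$ pairs $(a,j)$ according to $(j,c_{j+1}(a))$ and adding the minima. The minimum of $R$ has the smallest $K_a$ in $R$, whence

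$$\sum_R\sum_{a\in R}K_a\le4\sum_aK_a .$$

Split each $R$ according to $\lfloor v_{j+1}(a)/\Lambda\rfloor$. To each part apply Lemma 5, with $\kappa_a=2k_a$ and with $u_a=v_j(a)\oplus\sigma$ taken entrywise. The values $\varphi_{L+s}$ give $\rho_{jL+s}$ on $R$ for all $0\le s<L$. For an arbitrary $i$ we have $\rho_{jL+s}(i)=\rho_{jL+s}(c_{j-1}(i))$, and this equals $c_{j-1}(i)$ if that index lies in none of the sets $R$ for $j$. By (7), $O(L)$ lookups now determine $\ell(i)$ and $\pi(i)$.

Regularity can be tested in constant time. Let $F$ have a one at the lowest position of each $b$-bit block, and put $F'=(2^{b-1}-1)F$. Then $v$ is $b$-regular exactly if

$$\big((v\oplus\lfloor v/2\rfloor)\wedge F'\big)+F'$$

has a one at the highest position of every block. Including the construction of the masks, deciding whether $a$ is bad takes time $O(K_a)$.

By (9), the sets $M_i$ containing $a$ are found by walking $O(L)$ steps from $a$ towards the root. This yields all labels and all $\beta_i$. Finally, each $\tilde d_i$ is computed in time $O(K_i)$. Every real that is rounded down has absolute value at most $\Lambda^{5/2}$, so the result fits in a word.

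The expected total is $O(\sum_iK_i)=O(Z+p\log p)$, which completes the proof of Lemma 1. ∎

## 8 Discussion

For fixed distortion and failure probability, a data set can be embedded in optimal dimension in expected time proportional to the size of the input and the output. Access to all points is used to find a tree along which few bits per entry suffice. The approach has the following restrictions.

- It embeds the given points only. It does not provide an equally fast transformation for a later query point.
- It uses rounding and Boolean operations on words. It makes no claim about arithmetic circuits, and its constants are large.
- The bound has a factor $\epsilon^{-2}$ per non-zero, which we do not claim to be optimal. For small $\epsilon$, the sparse or Fourier-based constructions can be faster.

It remains open whether a pairwise guarantee for arbitrary real data can be achieved in time $O(Z+pm)$ with a constant independent of $\epsilon$, and whether the bound of Theorem 2 survives when the points arrive one at a time.
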